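# Learning and Forgetting Lagrange Multipliers: Sharp Memory–Cost–Delay Tradeoffs in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-aided resource allocation prices a network by adding queue lengths to multipliers learned from past states. This paper asks what remains possible when the queue term is deleted and only the $W$ latest states are kept. For a known state distribution and mean backlogs $Q_i\gg\sqrt W$, the least optimality gap over all such policies is asymptotically $\frac12{\rm tr}[(WH+{\rm diag}(Q_i/\lambda_i^*))^{-1}\Sigma]$. Here $\lambda^*$ is the optimal multiplier, $H$ the dual curvature, and $\Sigma$ the gradient covariance. At gap $\mu$, the optimal backlog therefore falls from order $1/\mu$ to order $1/\sqrt\mu$ as $W$ crosses $\tau/\mu$, where $\tau=\frac12{\rm tr}(H^{-1}\Sigma)$. For an unknown distribution there are two thresholds. Gap $\mu$ is unattainable below $\tau/\mu$, the optimal backlog has order $\sqrt{\log(1/\mu)/\mu}$ between $\tau/\mu$ and $4\tau/\mu$, and it has order $1/\sqrt\mu$ above $4\tau/\mu$. Square-root delay thus takes four times as much memory when the statistics must be learned.

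## I. Introduction

Stochastic dual gradient control keeps a network within $\mu$ of its least average cost with queues of order $1/\mu$ [2]. For curved costs the benchmark is the $1/\sqrt\mu$ law of Berry and Gallager [3], which Neely attained up to a logarithm for wireless downlinks [4]. In general networks, delay is reduced by supplying the optimal multipliers [5] or by learning them [6]. The online SAGA of Chen *et al.* [1] and its successor [7] use the price $\lambda_t+\mu q_t-b$, made of a learned multiplier, the scaled queues, and a bias. Both obtain the cost-delay tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$.

Two side comments in [1] prompt the present work. Section IV-B there argues that the queue term is needed, because learning errors would otherwise accumulate in the queues. Remark 4 considers storing only $W$ samples, and treats the resulting statistical error as a loss. However, the error of a sliding window has a useful sign: after a surplus of arrivals, it raises the price until that surplus has been served. *Can forgetting replace queue feedback, and how long must the window be?*

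Queue-blind scheduling is known to be throughput optimal when rates are learned from an unbounded history [8]. Memory constraints have been studied in load balancing, in scheduling with noisy observations, and in admission control [9]–[11]. The closest mechanism appears in inventory theory, where orders are linear filters of demand, and inventory stays stable when the weights sum to one [12]–[14]. The telescoping identity used below comes from that literature, which optimizes over linear rules for a scalar demand with known mean. The results here concern arbitrary nonlinear rules, coupled queues, and unknown statistics.

The contributions are as follows.

- **c1)** For known statistics, the optimal gap is determined as a function of the window and the backlog vector, including its leading constant (Theorem 1).
- **c2)** A *learn-and-forget* scheme attains $[\mu,1/\sqrt\mu]$ with a window of order $1/\mu$, without statistics or queue lengths (Theorem 2). Under a local smoothness condition, this removes the $\log^2(\mu)$ factor of [1], [7] while using less information.
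- **c3)** A matching converse shows that learning forces an extra factor $\sqrt{\log(1/\mu)}$ in the backlog unless the window is four times longer (Theorem 3 and Corollary 1).

*Outline.* Section II gives the model and Section III the algorithm. Section IV states the guarantees and converses. Section V works out an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation.* Vector inequalities, suprema and $[\cdot]^+$ act entrywise. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_p:=(\mathbb E\|X\|^p)^{1/p}$. The network is fixed, and limits are taken as $W\to\infty$. The positive constants $c,C$ may change between lines.

## II. Modeling Preliminaries

**Network constraints.** In slot $t\in\mathbb Z$, the controller observes a state $s_t$, selects $x_t\in\mathcal X$, and pays $\Psi_t(x_t):=\Psi(x_t;s_t)$. The $d$ queues obey
$$q_{t+1}=[q_t+y_t]^+=q_t+y_t+r_t,\qquad y_t:=Ax_t+c(s_t),\tag{1}$$
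where $r_t\ge0$ is the unused service. As in [1], scheduled service is paid for whether or not it is used.

**Lagrange dual.** For $\lambda\in\mathbb R^d$, let
$$\mathcal L_t(x,\lambda):=\Psi_t(x)+\lambda^\top(Ax+c(s_t)),\qquad \mathcal D_t(\lambda):=\min_{x\in\mathcal X}\mathcal L_t(x,\lambda),\tag{2}$$
with minimizer $x_t(\lambda)$. Write $g_t(\lambda):=\nabla\mathcal D_t(\lambda)=Ax_t(\lambda)+c(s_t)$, $\mathcal D:=\mathbb E\mathcal D_t$ and $G:=\nabla\mathcal D$. The benchmark cost is $\Psi^*:=\max_{\lambda\ge0}\mathcal D(\lambda)$ [1], [2].

**Window policies.** A *$W$-window policy* is any measurable rule
$$x_t=\chi(s_{t-W},\ldots,s_t).\tag{3}$$
It needs no queue measurements, and a stale or corrupted sample stops affecting its decisions after $W$ slots. Its steady-state queue [15], mean backlog, and optimality gap are
$$q_t=\sup_{m\ge0}\sum_{j=1}^m y_{t-j},\qquad \bar q:=\mathbb Eq_0,\qquad \Delta:=\mathbb E\Psi_0(x_0)-\Psi^*.\tag{4}$$
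The vector $\bar q$ is also the long-term average backlog when the queues start empty.

## III. Learn-and-Forget Resource Allocation

The following conditions are in force throughout.

**(as1)** *The states are i.i.d. with law $P$.*

**(as2)** *$\mathcal X$ is compact and convex, and $\Psi,c$ are measurable. For every $s$, the cost $\Psi(\cdot;s)$ is continuous and $\sigma$-strongly convex. Moreover, $|\Psi(x;s)|\le M$ and $\|Ax+c(s)\|\le M$ for all $x,s$.*

**(as3)** *$\mathcal D$ has a maximizer $\lambda^*>0$, is twice continuously differentiable near it, and $H:=-\nabla^2\mathcal D(\lambda^*)\succ0$.*

**(as4)** *The covariance $\Sigma$ of $\xi_t:=g_t(\lambda^*)$ has a positive diagonal.*

By (as2), each $g_t$ is $L$-Lipschitz with $L=\|A\|^2/\sigma$. By (as3), $\mathbb E\xi_t=0$. Compared with [1], strong concavity is required only locally and in the mean, while positive prices, a continuous Hessian, and nondegenerate noise are added. Define
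$$\tau:=\tfrac12{\rm tr}(H^{-1}\Sigma).\tag{5}$$
In statistical learning, $\tau/W$ is the classical first-order excess risk of empirical risk optimization with $W$ samples; see e.g. [16].

### A. Repayment by averaging

Fix $\varepsilon\in(0,1/8]$, and put $n:=\lfloor\varepsilon W\rfloor$ and $N:=W-4n$. Two sets of weights will be used:
$$\text{flat: }k_j=\frac1N,\qquad\text{zero-lag: }k_j=\frac{4N+2-6j}{N(N-1)},\qquad 1\le j\le N.\tag{6}$$
Both sum to one and satisfy $|k_j|\le4/N$. The quantity $N\sum_jk_j^2$ equals $1$ for the first and tends to $4$ for the second. The second is the classical finite-memory predictor that is exact for linear trends [17].

Let $w_j:=\sum_{i\ge j}k_i$, $\bar\xi_t:=\sum_jk_j\xi_{t-j}$ and $h_t:=\sum_jw_j\xi_{t-j}$. Then
$$\xi_t-\bar\xi_t=h_{t+1}-h_t.\tag{7}$$
A price $\gamma_t$ with $G(\gamma_t)\approx-\bar\xi_t$ therefore makes the net flows nearly telescope. For the zero-lag weights, $\sum_jw_j=\sum_jjk_j=0$, so $h_t$ can be estimated without knowing the mean gradient.

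### B. A barrier with finite memory

Rare excursions of $h_t$ leave long-lived backlog. They are suppressed by a singular restoring drift, of the kind used in state-constrained control [18]. The drift is restarted on overlapping frames so that it fits in the window.

The *pilot* $\tilde\lambda_t$ is $\lambda^*$ if $P$ is known. Otherwise it is the least-norm maximizer of $\sum_{j=N+1}^{N+n}\mathcal D_{t-j}$ over $[0,n]^d$.

Draw a phase $U$ uniformly from $\{0,\ldots,n-1\}$, independently of the states. Frame $l\in\mathbb Z$ is $[t_l,t_l+2n]$, where $t_l:=U+ln$. Let $\psi_l(t):=\sin(\pi(t-t_l)/(2n))$ on this frame and zero elsewhere, so that $\sum_l\psi_l^2=1$. On frame $l$, compute
$$X_t^l:=\psi_l(t)\hat h_t^l,\qquad \hat h^l_t:=\sum_{j=1}^Nw_jg_{t-j}(\tilde\lambda_{t_l}).\tag{8}$$
Let $R:=\rho\sqrt n$, with constants $\rho,\kappa$ from Lemma 1 below. Starting at $b^l_{t_l}=0$, run entrywise
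$$b^l_{t+1}=b^l_t+f(X^l_t+b^l_t),\qquad f(z):=-\frac{\kappa\,{\rm sgn}(z)}{2R-|z|}\,\mathbb 1\{|z|>R\}.\tag{9}$$
Once an entry of $|X^l_t+b_t^l|$ reaches $2R-\sqrt R$, that entry of $b^l$ is frozen for the rest of the frame. Finally, set
$$b_t:=\sum_l\psi_l(t)b_t^l,\qquad a_t:=b_{t+1}-b_t.$$
The correction $a_t$ depends only on the phase and on $s_{t-N-3n},\ldots,s_{t-1}$.

### C. The effective multiplier

**Known law.** Given backlog budgets $Q\in(0,\infty)^d$, put
$$\Gamma:={\rm diag}(Q_i/\lambda_i^*),\quad B:=(WH+\Gamma)^{-1},\quad T:=WHB=I-\Gamma B,\quad\beta:=\frac1{W+Q_{\min}}.\tag{10}$$
The service margin is $\delta:=\delta^0+4\varepsilon\beta\mathbf 1$, where $\delta_i^0:=(1+\varepsilon)\Gamma_{ii}(B\Sigma B)_{ii}/(2\lambda_i^*)$. Let $m_t:=T(a_t-\bar\xi_t)-\delta$. If $\|m_t\|\le W^{-1/5}$, then $\gamma_t$ is the solution of $G(\gamma)=m_t$ near $\lambda^*$. Otherwise $\gamma_t:=\lambda^*$.

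**Unknown law.** Put $T:=I$, $\beta:=1/W$, $\delta^0:=0$ and $\delta:=4\varepsilon\beta\mathbf 1$. Form
$$v_t:=a_t-\delta-\sum_{j=1}^Nk_jg_{t-j}(\tilde\lambda_t).\tag{11}$$
With $\gamma^{(0)}:=\tilde\lambda_t$ and $\eta:=n^{-4/5}$, make one pass over the $n$ oldest states:
$$\gamma^{(i)}=\gamma^{(i-1)}+\eta\big[g_{t-N-3n-i}(\gamma^{(i-1)})-g_{t-N-3n-i}(\tilde\lambda_t)-v_t\big].\tag{12}$$
The output is $\gamma_t:=\gamma^{(n)}$.

> **Algorithm 1: Learn-and-forget**
>
> Select one variant:
> - (V1) known law, flat weights, barrier on;
> - (V2) unknown law, flat weights, barrier off ($b_t\equiv0$);
> - (V3) unknown law, zero-lag weights, barrier on.
>
> In each slot $t$:
> 1. Compute $a_t$ and $\gamma_t$ from $s_{t-W},\ldots,s_{t-1}$.
> 2. Observe $s_t$ and allocate $x_t(\gamma_t)$.

**Remark 1 (Removing the clock).** The random phase makes Algorithm 1 stationary. Averaging its allocation over the $n$ phases gives a deterministic policy of the form (3). Both the cost and the queue in (4) are convex in the allocations, so this averaging increases neither $\Delta$ nor $\bar q$.

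**Remark 2 (Role of variance reduction).** Iteration (12) is an SVRG-type step [16], [19]. Its purpose here is to remove bias. A bias of order $1/W$ in the mean flow would change the leading constant of the gap, or destabilize a queue.

## IV. Optimality and Stability of Window Policies

Three lemmas describe Algorithm 1. Their $\mathcal O$ and $o$ terms may depend on $\varepsilon$, but a constant $C$ multiplying $\varepsilon$ does not. The first lemma shows that the barrier is inexpensive.

**Lemma 1.** *Consider (V1) or (V3), and let $z_t:=h_t+b_t$. There are $\kappa,\rho$, depending only on $M,d,\varepsilon$, such that for large $W$,*
$$\mathbb E\|a_t\|^2\le\varepsilon^2/W,\qquad \mathbb P\big(\max_i|z_{i,t}|>4R\big)=\mathcal O(W^{-3}).$$
*Moreover, $\|a_t\|=\mathcal O(W^{-1/4})$ and $\|z_t\|=\mathcal O(W)$ deterministically.*

*Proof.* See Appendix B.

The second shows that the multiplier produces the intended drift.

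**Lemma 2.** *In every variant,*
$$G(\gamma_t)=T(a_t-\bar\xi_t)-\delta+e_t,\tag{13}$$
*where $\|\mathbb E[e_t|U]\|=o(\beta)$ uniformly in $U$, and $\mathbb E\|e_t\|^2=\mathcal O(\beta W^{-4/5})$. Outside an event of probability $o(\beta)$, $\|\gamma_t-\lambda^*\|=\mathcal O(W^{-1/20})$.*

*Proof.* See Appendix C.

**Lemma 3.** *Let $R_W:=\sqrt W$ in (V1) and (V3), and $R_W:=\sqrt{W\log W}$ in (V2). Then*
$$\Delta\le\tfrac12\Big(\sum_jk_j^2\Big){\rm tr}(H^{-1}T\Sigma T^\top)+\lambda^{*\top}\delta^0+C\varepsilon\beta+o(\beta),\tag{14}$$
$$\bar q_i\le\frac{[(I-T)\Sigma(I-T)^\top]_{ii}}{2(\delta_i^0+\varepsilon\beta)}+\mathcal O\Big(R_W+\frac1{W\beta}\Big).\tag{15}$$

*Proof.* See Appendix D.

For a known law these bounds are tight. Let $\Delta^*(W,Q)$ be the infimum of $\Delta$ over all $W$-window policies with $\bar q\le Q$.

**Theorem 1.** *Under (as1)–(as4), if $W\to\infty$ and $Q_{\min}/\sqrt W\to\infty$, then*
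$$\Delta^*(W,Q)=\frac{1+o(1)}2\,{\rm tr}\Big[\big(WH+{\rm diag}(Q_i/\lambda_i^*)\big)^{-1}\Sigma\Big].\tag{16}$$
*The inequality "$\ge$" holds without the condition on $Q_{\min}$.*

*Proof.* See Appendix E.

Stored samples and tolerated backlog thus add up as data and prior information do in a Bayesian error bound. When all $Q_i\ll W$, the optimal gap is the statistical error $\tau/W$.

To treat unknown statistics, let $\mathcal P_W$ be the set of laws within total variation distance $W^{-1/3}$ of $P$. For one policy used under all these laws, define
$$\Delta^{\rm wc}:=\sup_{P'\in\mathcal P_W}\Delta(P'),\qquad Q^{\rm wc}:=\sup_{P'\in\mathcal P_W}\mathbf 1^\top\bar q(P').$$
Each gap is measured against the optimum for its own law.

**Theorem 2.** *Under (as1)–(as4), the following hold.*

- *(a) Variant (V2) has $\limsup W\Delta^{\rm wc}\le\tau+C\varepsilon$ and $Q^{\rm wc}=\mathcal O(\sqrt{W\log W})$.*
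- *(b) Variant (V3) has $\limsup W\Delta^{\rm wc}\le4\tau+C\varepsilon$ and $Q^{\rm wc}=\mathcal O(\sqrt W)$.*

*Proof.* Apply Lemma 3 with $T=I$, $\delta^0=0$ and $\beta=1/W$, and use $W/N\le1+8\varepsilon$. The estimates are uniform over $\mathcal P_W$, as shown in Appendix A. ∎

Neither variant uses $P$. The next result shows that both constants are optimal, even for a designer who is told the center of $\mathcal P_W$.

**Theorem 3.** *Under (as1)–(as4), consider any $W$-window policies along a sequence $W\to\infty$.*

- *(a) If $Q^{\rm wc}<\infty$ for each $W$, then $\liminf W\Delta^{\rm wc}\ge\tau$.*
- *(b) If $Q^{\rm wc}=o(\sqrt{W\log W})$, then $\liminf W\Delta^{\rm wc}\ge4\tau$.*

*Proof.* See Appendix F.

The reason for the factor four is that a window cannot distinguish a change of law from an unusual run of samples. Runs of about $\sqrt{\log W}$ standard deviations are frequent enough to affect the mean queue. A policy that lags behind them accumulates backlog $\sqrt{W\log W}$, and removing the lag quadruples the variance of the price.

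**Corollary 1.** *Fix $m>0$, let $W=\lfloor m/\mu\rfloor$, and let $\mu\to0$. The least total backlog compatible with a gap of at most $\mu$ is as follows, where the last column refers to $\Delta^{\rm wc}$ and $Q^{\rm wc}$.*

| Window | Known law | Unknown law |
|---|---|---|
| $m<\tau$ | $(\Phi(m)+o(1))/\mu$ | infeasible |
| $\tau<m<4\tau$ | $\Theta(1/\sqrt\mu)$ | $\Theta\big(\sqrt{\log(1/\mu)/\mu}\big)$ |
| $m>4\tau$ | $\Theta(1/\sqrt\mu)$ | $\Theta(1/\sqrt\mu)$ |

*Here $\Phi(m):=\min\{\lambda^{*\top}u: u\ge0,\ {\rm tr}[(mH+{\rm diag}\,u)^{-1}\Sigma]\le2\}$, which is positive exactly when $m<\tau$.*

*Proof.* See Appendix G.

## V. An Illustrative Example

Consider one data center with cost $x^2$ on $[0,\bar x]$. Its bounded arrivals have mean $v\in(0,\bar x)$ and variance $\sigma_v^2>0$. Then $\lambda^*=2v$, $H=1/2$ and $\tau=\sigma_v^2$. By Little's law $Q/v$ is the mean delay, so (16) reads
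$$\text{optimal gap}\sim\frac{\text{arrival variance}}{\text{window length}+\text{mean delay}}.$$
One slot of memory is worth one slot of delay, as long as the delay is much larger than $\sqrt W$. Delay of order $1/\sqrt\mu$ becomes possible at about $\sigma_v^2/\mu$ remembered arrivals if the arrival law is known, and at about $4\sigma_v^2/\mu$ if it is not.

## VI. Concluding Remarks

A finite training window can replace queue feedback without losing the square-root tradeoff. The required length is set by the excess-risk constant of the empirical dual problem, and it is four times larger when the statistics are unknown.

The results are asymptotic, and memory is measured by the span of past states rather than in bits. The critical cases $m=\tau$ and $m=4\tau$ remain open, as do the constants in the $\Theta$ entries of Corollary 1. Algorithm 1 also processes its whole window in every slot. Matching its guarantees with a constant number of gradient evaluations per slot, as online SAGA uses, is a natural next step.

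## Appendix

### A. Auxiliary estimates

**Local geometry.** Fix a small ball $\mathcal B$ around $\lambda^*$, inside the positive orthant, on which $\mathcal D$ is $\epsilon_0$-strongly concave. For small $\|m\|$, the maximizer of $\mathcal D(\lambda)-m^\top\lambda$ on $\mathcal B$ is interior. It solves $G(\lambda)=m$ and lies within $\|m\|/\epsilon_0$ of $\lambda^*$. Also,
$$G(\lambda_1)-G(\lambda_2)=-H(\lambda_1-\lambda_2)+o(\|\lambda_1-\lambda_2\|)\quad\text{as }\lambda_1,\lambda_2\to\lambda^*.\tag{17}$$

Replacing $P$ by $P'\in\mathcal P_W$ changes $G$ by a function whose supremum and Lipschitz constant are $\mathcal O(W^{-1/3})$. After halving $\epsilon_0$, strong concavity therefore persists, and $\lambda^*$, $\xi_t$, $\Sigma$ change by $o(1)$. Relation (17) holds with the same $H$, uniformly as $W\to\infty$. These facts and (as2) are all that the analysis of (V2) and (V3) uses. That analysis, and (18)–(21) below, are thus uniform over $\mathcal P_W$.

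**The gap.** Let $\ell_t:=\mathcal L_t(x_t,\lambda^*)-\mathcal D_t(\lambda^*)$. Strong convexity gives $\ell_t\ge\|y_t-\xi_t\|^2/(2L)$. If $\bar q$ is finite, stationarity in (1) gives $\mathbb Er_0=-\mathbb Ey_0$. Hence
$$\Delta=\mathbb E\ell_0+\lambda^{*\top}\mathbb Er_0,\qquad \mathbb E\|y_0-\xi_0\|^2\le2L\Delta,\qquad \mathbb E\|r_0\|\le C\Delta.\tag{18}$$

**Test prices.** Let $\vartheta$ be a function of $s_{-W},\ldots,s_{-1}$ with $\mathbb E\|\vartheta\|^4=\mathcal O(\beta^2)$. By (2),
$$\ell_0+\vartheta^\top y_0\ge\mathcal D_0(\lambda^*+\vartheta)-\mathcal D_0(\lambda^*).$$
Average over $s_0$. Then use (17) when $\|\vartheta\|\le\beta^{1/4}$, and the Lipschitz bound on $G$ otherwise. This yields
$$\mathbb E\ell_0+\mathbb E[\vartheta^\top y_0]\ge-\tfrac12\mathbb E[\vartheta^\top H\vartheta]-o(\beta).\tag{19}$$

**Kingman's bound** [20]. For a stationary scalar sequence $u$, let $\mathcal Q(u):=\mathbb E\sup_{m\ge0}\sum_{j=1}^mu_{-j}$. This functional is subadditive. If $u$ is a bounded martingale difference sequence and $\alpha>0$, then
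$$\mathcal Q(u-\alpha)\le\frac{\mathbb Eu_0^2+\alpha^2}{2\alpha}.\tag{20}$$
Indeed, start $p_{t+1}=[p_t+u_t-\alpha]^+$ at zero. Then $\mathbb Ep_{t+1}^2\le\mathbb Ep_t^2-2\alpha\mathbb Ep_t+\mathbb Eu_0^2+\alpha^2$. Sum over $t$, and use $\mathbb Ep_t\uparrow\mathcal Q(u-\alpha)$.

**The pilot.** For all $r$ below a fixed constant, and every fixed $p$,
$$\mathbb P(\|\tilde\lambda_t-\lambda^*\|\ge r)\le Ce^{-cnr^2},\qquad\|\tilde\lambda_t-\lambda^*\|_p=\mathcal O(n^{-1/2}).\tag{21}$$
To see this, cover the sphere $\|\lambda-\lambda^*\|=r$ by a net of mesh $\epsilon_0r/(4L)$, whose size does not depend on $r$. By Hoeffding's inequality, outside an event of the stated probability, the empirical gradient is within $\epsilon_0r/2$ of $G$ on the net. It is then within $\epsilon_0r$ on the sphere, and so points strictly inward. Concavity places every maximizer inside the sphere. The moment bound follows because $\|\tilde\lambda_t\|\le n\sqrt d$.

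Finally, write $\nu_t(\lambda):=g_t(\lambda)-G(\lambda)-\xi_t$. For fixed $\lambda$ it is centered and bounded, and $\|\nu_t(\lambda)\|\le2L\|\lambda-\lambda^*\|$.

### B. Proof of Lemma 1

Fix a frame and an entry, and condition on the phase and the frame's pilot $\tilde\lambda$. In (V1), $G(\tilde\lambda)=0$, and in (V3), $\sum_jw_j=0$. In both cases $\hat h_t=\sum_jw_j\tilde g_{t-j}$, where the $\tilde g_t:=g_t(\tilde\lambda)-G(\tilde\lambda)$ involved are i.i.d., centered, and bounded by $2M$. As in (7),
$$X_{t+1}-X_t=\psi(t+1)\tilde g_t+u_t,$$
$$u_t:=-\psi(t+1)\sum_jk_j\tilde g_{t-j}+(\psi(t+1)-\psi(t))\hat h_t.$$
The first term of the increment is a martingale difference, and $u_t$ is predictable. The process $X$ starts at zero, and its steps are bounded by a constant $C_0$. Burkholder's inequality gives
$$\|u_t\|_p\le C_pn^{-1/2},\qquad\big\|\max_t|X_t|\big\|_p\le C_p\sqrt n.\tag{22}$$
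These constants depend only on $M,\varepsilon,p$.

Let $Z_t:=X_t+b^l_t$ and $\varrho:=2R-|Z_t|$, and consider
$$V(z):=\Big(\frac R{2R-z}\Big)^{12}+\Big(\frac R{2R+z}\Big)^{12}.$$
Before freezing, $\varrho>\sqrt R$. For large $W$ we therefore have $|f(Z_t)|\le1$, and $V''\le400R^{12}\varrho^{-14}$ along the next step. Also $|V'(Z_t)|\le12R^{12}\varrho^{-13}$. If $|Z_t|>R$, then ${\rm sgn}(Z_t)V'(Z_t)\ge6R^{12}\varrho^{-13}$.

Put $K_0:=200(C_0+1)^2$ and $\kappa:=(K_0+13)/6$. By Taylor's theorem, when $|Z_t|\le R$ the conditional drift of $V(Z_t)$ is at most $12|u_t|/R+K_0/R^2$. When $|Z_t|>R$, it is at most
$$R^{12}\varrho^{-14}\big(12(|u_t|\varrho-1)-1\big)\le12R^{12}|u_t|^{14}-f(Z_t)^2/\kappa^2,$$
where we used $x-1\le x^{14}$ and $\varrho<R$.

The second case occurs only on $\Omega:=\{\max_t|X_t|>R\}$, since $Z=X$ until the control first acts. By (22), $\mathbb P(\Omega)\le C\rho^{-26}$. Cauchy–Schwarz then gives
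$$R^{12}\,\mathbb E\Big[\mathbb 1_\Omega\sum_t|u_t|^{14}\Big]\le C\rho^{12}\,\mathbb P(\Omega)^{1/2}\le C/\rho.$$
Let $\mathcal E:=\sum_t(b^l_{t+1}-b^l_t)^2$. Sum the drifts up to freezing or the end of the frame, whichever is earlier, and call the final value $Z_{\rm end}$. For $\rho\ge1$,
$$\mathbb E[V(Z_{\rm end})-V(0)]+\kappa^{-2}\,\mathbb E\mathcal E\le C/\rho,$$
with $C$ independent of $\rho$ and $W$. Now $V\ge V(0)$ on $(-2R,2R)$, and $V\ge R^6\ge n^3$ at freezing. Thus $\mathbb E\mathcal E\le C/\rho$, and freezing has probability $\mathcal O(W^{-3})$.

Each $a_t$ involves two frames. Each contributes at most $|b^l_{t+1}-b^l_t|+\frac{\pi}{2n}|b_t^l|$ per entry, and $|b_t^l|^2\le2n\mathcal E$. Averaging over the phase gives $\mathbb E\|a_t\|^2\le C/(\rho n)$, which is at most $\varepsilon^2/W$ for a large constant $\rho$. The deterministic bounds follow from $|b^l_{t+1}-b^l_t|\le\kappa/\sqrt R$ and $\|h_t\|\le4MN$.

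Finally,
$$z_t=\sum_l\psi_l(t)(X_t^l+b_t^l)+\sum_l\psi_l(t)^2(h_t-\hat h_t^l).$$
Without freezing, the entries of the first sum are at most $2\sqrt2R<3R$ in magnitude. The second sum vanishes in (V1). In (V3), $\hat h^l_t-h_t=\sum_jw_j\nu_{t-j}(\tilde\lambda_{t_l})$ has a bounded sixth moment, by (21) and conditional independence. It therefore exceeds $R$ in norm with probability $\mathcal O(W^{-3})$. ∎

### C. Proof of Lemma 2

**Variant (V1).** Here $e_t=-m_t\mathbb 1\{\|m_t\|>W^{-1/5}\}$. Since $\|B\|=\mathcal O(\beta)$, we have $\|T\|=\mathcal O(W\beta)=\mathcal O(1)$. The definition of $B$ gives
$$W{\rm tr}(HB\Sigma B)+{\rm tr}(\Gamma B\Sigma B)={\rm tr}(B\Sigma).\tag{23}$$
Both terms on the left are nonnegative, so $\|\delta\|=\mathcal O(\beta)$. By Lemma 1, $m_t$ is bounded, and for large $W$ the event $e_t\ne0$ requires $\|T\bar\xi_t\|>W^{-1/5}/2$. By Hoeffding's inequality its probability is at most
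$$C\exp(-cW^{-7/5}\beta^{-2})\le C\exp(-c\beta^{-3/5}).$$
All the claims follow.

**Variants (V2) and (V3).** By (11),
$$e_t=\big[G(\gamma_t)-G(\tilde\lambda_t)-v_t\big]-\sum_jk_j\nu_{t-j}(\tilde\lambda_t).\tag{24}$$
Given the pilot and the phase, the last sum is centered. Its second moment is $\mathcal O(W^{-2})$ by (21).

Consider the event that $\|\tilde\lambda_t-\lambda^*\|$ and $\|\bar\xi_t\|$ are both at most $W^{-1/4}$. Its complement has probability smaller than any power of $W$. Since (24) is bounded, that complement can be ignored. On the event, $\|v_t\|=\mathcal O(W^{-1/4})$, and in addition $\mathbb E\|v_t\|^2=\mathcal O(1/W)$.

The states used in (12) are independent of this event and of $(U,\tilde\lambda_t,v_t)$. Condition on all of these, and drop the index $t$. Write (12) as $\gamma^{(i)}=F_i(\gamma^{(i-1)})$ with i.i.d. maps $F_i$.

Each $F_i$ is a gradient step for an $L$-smooth concave function, so it is nonexpansive when $\eta\le2/L$. Moreover, $F_i(\tilde\lambda)=\tilde\lambda-\eta v$ for every sample. Hence, for $i\le n+1$,
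$$\|\gamma^{(i)}-\tilde\lambda\|\le i\eta\|v\|=\mathcal O(W^{-1/20}),$$
and all iterates stay in $\mathcal B$. For $\gamma,\gamma'\in\mathcal B$ and large $W$,
$$\mathbb E\|F_i(\gamma)-F_i(\gamma')\|^2\le(1-2\epsilon_0\eta+L^2\eta^2)\|\gamma-\gamma'\|^2\le(1-\epsilon_0\eta)\|\gamma-\gamma'\|^2.\tag{25}$$

Let $\gamma^\circ\in\mathcal B$ solve $G(\gamma^\circ)=G(\tilde\lambda)+v$, so that $\|\gamma^\circ-\tilde\lambda\|\le\|v\|/\epsilon_0$. The bracket in (12) has conditional mean $G(\gamma^{(i-1)})-G(\gamma^\circ)$, and norm at most $L\|\gamma^{(i-1)}-\gamma^\circ\|+C\|v\|$. Therefore
$$\mathbb E\|\gamma^{(i)}-\gamma^\circ\|^2\le(1-\epsilon_0\eta)\,\mathbb E\|\gamma^{(i-1)}-\gamma^\circ\|^2+C\eta^2\|v\|^2.$$
Since $n\eta=n^{1/5}$, the bracket in (24) has conditional second moment $\mathcal O(\eta\|v\|^2)$. Its unconditional second moment is thus $\mathcal O(W^{-9/5})$.

To bound its mean, append one independent step. Then
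$$\mathbb E\gamma^{(n+1)}-\mathbb E\gamma^{(n)}=\eta\big(\mathbb EG(\gamma^{(n)})-G(\tilde\lambda)-v\big).$$
The first step is deterministic, so $\gamma^{(n+1)}$ has the law of $F_n\circ\cdots\circ F_1(\tilde\lambda-\eta v)$. By (25), the left side has norm at most $\eta\|v\|(1-\epsilon_0\eta)^{n/2}$. The mean of the bracket is therefore smaller than any power of $W$. ∎

### D. Proof of Lemma 3

Given the phase and the past, the mean of $\ell_t$ is
$$\mathcal D(\gamma_t)-\mathcal D(\lambda^*)-(\gamma_t-\lambda^*)^\top G(\gamma_t).$$
By (17), this equals $(\frac12+o(1))\|H^{-1/2}G(\gamma_t)\|^2$ outside the exceptional event of Lemma 2. On that event, $\ell_t$ is bounded. The terms of (13) satisfy
$$\mathbb E\|H^{-1/2}T\bar\xi_t\|^2=\Big(\sum_jk_j^2\Big){\rm tr}(H^{-1}T\Sigma T^\top)\le C\beta,$$
$$\|Ta_t\|_2\le C\varepsilon\sqrt\beta,\qquad\|e_t-\delta\|_2=o(\sqrt\beta).$$
Stationarity of $b_t$ gives $\mathbb Ea_t=0$, so $\mathbb Ey_t=-\delta+o(\beta)$. Now (14) follows from $\Delta=\mathbb E\ell_0-\lambda^{*\top}\mathbb Ey_0$.

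For the queues, put $\alpha:=\varepsilon\beta$. By (7) and (13),
$$y_t=\big[(I-T)\xi_t-\delta^0-\alpha\mathbf 1\big]+\big[\nu_t(\gamma_t)-\alpha\mathbf 1\big]+\big[e_t-\alpha\mathbf 1\big]+\big[T(z_{t+1}-z_t)-\alpha\mathbf 1\big].$$
Apply $\mathcal Q$ to entry $i$ of each bracket.

1. By (20), the first bracket gives the leading term of (15), plus $\mathcal O(\beta)$.

2. The sequence $\nu_t(\gamma_t)$ is a martingale difference sequence. Its second moment is at most $C\,\mathbb E\|G(\gamma_t)\|^2+o(\beta)=\mathcal O(\beta)$. By (20), it contributes $\mathcal O(1)$.

3. For large $W$, $e_{i,t}-\alpha\le e'_t-\alpha/2$, where $e'_t:=e_{i,t}-\mathbb E[e_{i,t}|U]$. Within each residue class of $t$ modulo $W$, the $e'_t$ are independent and centered given $U$. Applying (20) to each class gives a total of at most $W(\mathbb E\|e_0\|^2+\alpha^2)/\alpha=\mathcal O(W^{1/5})$.

4. Choose $R'=\mathcal O(R_W)$ such that $\zeta_t:=[|(Tz_t)_i|-R']^+$ is nonzero with probability $\mathcal O(W^{-3})$. This is possible by Lemma 1, or by Hoeffding's inequality in (V2), where $z_t=h_t$. Since $\zeta_t=\mathcal O(W)$, we have $\mathbb E\zeta_0^2=\mathcal O(1/W)$. The last bracket telescopes, and contributes at most
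$$2R'+\mathbb E\zeta_0+\sum_{m\ge1}\mathbb E[\zeta_0-m\alpha]^+\le2R'+\mathbb E\zeta_0+\frac{\mathbb E\zeta_0^2}{2\alpha}=\mathcal O\Big(R_W+\frac1{W\beta}\Big).$$

Subadditivity proves (15). ∎

### E. Proof of Theorem 1

We have $\|B\|=\mathcal O(\beta)$ and $B\succeq(W\|H\|I+\Gamma)^{-1}$. With (as4), this shows that ${\rm tr}(B\Sigma)=\Theta(\beta)$.

**Achievability.** For (V1), the first two terms of (14) are
$$\frac WN\cdot\frac W2{\rm tr}(HB\Sigma B)+\frac{1+\varepsilon}2{\rm tr}(\Gamma B\Sigma B).$$
By (23), $\Delta\le\frac12{\rm tr}(B\Sigma)+C\varepsilon\beta+o(\beta)$. Since $I-T=\Gamma B$, (15) gives
$$\bar q_i\le\frac{Q_i}{1+\varepsilon}+\mathcal O\big(\sqrt W+Q_{\min}/W\big),$$
which is eventually below $Q_i$. Apply Remark 1, and let $\varepsilon\to0$ after $W\to\infty$.

**Converse.** Take any window policy with $\bar q\le Q$. We may assume $\Delta\le\frac12{\rm tr}(B\Sigma)=\mathcal O(\beta)$. The idea is to test the policy against a price process whose level the window cannot observe.

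Let $\omega_i:=(B\Sigma B)_{ii}/(2\lambda_i^*)=\mathcal O(\beta^2)$. Let $p_t$ be the stationary solution, constructed as in (4), of
$$p_{t+1}=[p_t+B\xi_t-\omega]^+=p_t+B\xi_t-\omega+\iota_t.$$
An entry with $\omega_i=0$ is identically zero. By (20), $\mathbb Ep_t\le\lambda^*+\omega/2$. Stationarity then gives $\mathbb E\iota_t=\omega$.

Since $p_t$ and $q_t$ are nonnegative,
$$p_{t+1}^\top q_{t+1}-p_t^\top q_t\ge(B\xi_t-\omega)^\top q_t+p_{t+1}^\top y_t.$$
The right side is integrable and ergodic, while the time average of the left side tends to zero in probability. As $\xi_t$ is independent of $q_t$,
$$\mathbb E[p_1^\top y_0]\le\omega^\top Q=\tfrac12{\rm tr}(\Gamma B\Sigma B).\tag{26}$$

Now decompose
$$p_1=\big(p_{-W}-(W+1)\omega\big)+B\xi_0+\vartheta+J,\qquad\vartheta:=B\sum_{j=1}^W\xi_{-j},\quad J:=\sum_{t=-W}^0\iota_t.$$
The first term is independent of $y_0$; this is where the window restriction enters. Its contribution to $\mathbb E[p_1^\top y_0]$ is at least $-\lambda^{*\top}\mathbb Er_0$. By (18), the second term contributes ${\rm tr}(B\Sigma)+\mathcal O(\beta^{3/2})$. By (19), the third contributes at least $-\mathbb E\ell_0-\frac W2{\rm tr}(HB\Sigma B)-o(\beta)$.

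For the last term, $\|J\|_1=\mathcal O(W\beta^2)=\mathcal O(\beta)$. Each entry of $J$ is at most the largest absolute partial sum of the corresponding entry of $B\xi_t-\omega$ over $[-W,0]$. Hence $\|J\|_4=\mathcal O(\beta\sqrt W+W\beta^2)=\mathcal O(\sqrt\beta)$, and interpolation gives
$$\|J\|_2\le\|J\|_1^{1/3}\|J\|_4^{2/3}=\mathcal O(\beta^{2/3}).$$
Since $\iota_t$ is independent of $\xi_0$ for $t<0$,
$$|\mathbb E[J^\top y_0]|\le|\mathbb E[\iota_0^\top\xi_0]|+\|J\|_2\|y_0-\xi_0\|_2=\mathcal O(\beta^{7/6}).$$

Substituting the four contributions into (26), and using (18) and (23), yields
$$\Delta\ge{\rm tr}(B\Sigma)-\tfrac W2{\rm tr}(HB\Sigma B)-\tfrac12{\rm tr}(\Gamma B\Sigma B)-o(\beta)=\tfrac12{\rm tr}(B\Sigma)-o(\beta).\qquad∎$$

### F. Proof of Theorem 3

It suffices to consider those $W$ for which $\Delta^{\rm wc}\le4\tau/W$. Choose $K\to\infty$ with $K=o(\sqrt{\log W})$. In case (b), require also $Q^{\rm wc}=o(K\sqrt W)$. For $\|\theta\|\le\bar\theta:=K/\sqrt W$, define
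$$dP_\theta:=(1+\theta^\top\xi)\,dP,\qquad\phi_t:=\frac{\xi_t}{1+\theta^\top\xi_t},$$
where $\xi$ always refers to the center $P$. For large $W$, these laws belong to $\mathcal P_W$. Under $P_\theta$, the scores $\phi_t$ are bounded and centered, with covariance $\Sigma+o(1)$.

As in the proof of the van Trees inequality [21], take a smooth prior density $\pi$ supported in $\|\theta\|<\bar\theta$, with $\int\|\nabla\pi\|=\mathcal O(1/\bar\theta)$. Define the response matrices
$$C_j:=\int\mathbb E_\theta[y_0\phi_{-j}^\top]\,\pi(\theta)\,d\theta,\qquad0\le j\le W.$$
By (18) under $P_\theta$, we have $C_0=\Sigma+o(1)$ and $\|\mathbb E_\theta y_0\|\le\mathbb E_\theta\|r_0\|=\mathcal O(1/W)$.

**Step 1: Stability fixes the total response.** The Jacobian of $\theta\mapsto\mathbb E_\theta y_0$ is $\sum_{j=0}^W\mathbb E_\theta[y_0\phi_{-j}^\top]$. Integration by parts gives
$$\sum_{j=0}^WC_j=\mathcal O\big(1/(W\bar\theta)\big)=o(1).\tag{27}$$
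Steps 2–4 establish that in case (b), also
$$\sum_{j=0}^W(1-j/W)C_j=o(1).\tag{28}$$

**Step 2: Block flows nearly telescope.** Let $Z_l:=(s_{(l-1)W+1},\ldots,s_{lW})$, and write $\sum_{t=1}^Wy_t=Y(Z_0,Z_1)$. Work under $P$, and set
$$F(z):=\mathbb EY(z,Z_1),\qquad e:=Y(Z_0,Z_1)-F(Z_0)+F(Z_1).$$
Let $m:=\lceil\sqrt W\rceil$. By (1), the total flow over slots $1,\ldots,2mW$ has $L^1$ norm $\mathcal O(Q^{\rm wc}+m)$.

Replace every odd block by an independent copy. The original total minus the new total is $\sum_{l=1}^mV_l$, where
$$V_1=Y(Z_0,Z_1)+Y(Z_1,Z_2)-Y(Z_0,Z_1')-Y(Z_1',Z_2),$$
and the other $V_l$ are its shifts. Given the even blocks, the $V_l$ are independent and symmetric. Khintchine's inequality and Cauchy–Schwarz, applied entrywise, give $\|\sum_lV_l\|_1\ge c\sqrt m\,\|V_1\|_1$.

Moreover, $\mathbb E[V_1|Z_0,Z_1]=e-\mathbb EY$, and $\mathbb EY=\mathcal O(1)$. Therefore
$$\mathbb E\|e\|=\mathcal O\big((Q^{\rm wc}+m)/\sqrt m\big)\le W^{1/4+o(1)},\qquad\|e\|\le3MW.\tag{29}$$

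**Step 3: Change of measure.** Let $\Lambda$ be the likelihood ratio between two product laws on at most $2W$ states, all of whose factors are of the form $P_\theta$. Its factors are independent, have mean one, and equal $1+\mathcal O(\bar\theta)$. Thus $\|\Lambda\|_{20}\le e^{CK^2}=W^{o(1)}$.

Suppose that $0\le X\le CW$, and that $\mathbb EX\le W^{1/4+o(1)}$ under the reference law. Then
$$\|X\|_{10/9}\le(CW)^{1/10}(\mathbb EX)^{9/10}\le W^{13/40+o(1)}.$$
The score $S:=\sum_{t=1}^W\phi_t$ satisfies $\|S\|_{20}=\mathcal O(K\sqrt W)$ under any of these laws. Hölder's inequality gives
$$\mathbb E[X\Lambda]=\mathcal O(W^{1/3}),\qquad\mathbb E[X\Lambda\|S\|]=\mathcal O(W^{5/6}).\tag{30}$$

**Step 4: Small queues exclude lag.** Let $\mathbb E_{\theta,\theta'}$ use $P_\theta$ for $t\le0$ and $P_{\theta'}$ for $t\ge1$. Put $\bar F(\theta):=\mathbb E_\theta F(Z_1)$. By (29) and (30),
$$\mathbb E_{\theta,\theta'}Y=\bar F(\theta)-\bar F(\theta')+\mathcal O(W^{1/3}).$$

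On the other hand, (1) gives $Y\ge-q_1-\sum_{t=1}^Wr_t$. The queue $q_1$ depends only on slots $t\le0$, so its mean is at most $Q^{\rm wc}\mathbf 1$. The sum of the $r_t$ is $\mathcal O(W)$, and has mean $\mathcal O(1)$ under $P_\theta$. Changing the law of $s_1,\ldots,s_W$ and using (30), we obtain
$$\mathbb E_{\theta,\theta'}Y\ge-\big(Q^{\rm wc}+\mathcal O(W^{1/3})\big)\mathbf 1.$$
Applying this to both $(\theta,0)$ and $(0,\theta)$ gives
$$\|\bar F(\theta)-\bar F(0)\|=\mathcal O(Q^{\rm wc}+W^{1/3}).\tag{31}$$

The score $S$ is centered and independent of $Z_0$, and $\mathbb E_\theta[F(Z_1)S^\top]$ is the Jacobian $\nabla\bar F(\theta)$. Using (29) and (30) again,
$$\sum_{j=0}^W(W-j)\,\mathbb E_\theta[y_0\phi_{-j}^\top]=\mathbb E_\theta[YS^\top]=-\nabla\bar F(\theta)+\mathcal O(W^{5/6}).$$
Integrate against $\pi$, and then by parts. By (31), the result is
$$\mathcal O\big((Q^{\rm wc}+W^{1/3})\sqrt W/K+W^{5/6}\big)=o(W).$$
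This proves (28).

**Step 5: The cost.** Take $k(u):=1$ in case (a), and $k(u):=4-6u$ in case (b). By (27), and by (28) in case (b),
$$\sum_{j=1}^Wk(j/W)C_j=-k(0)\Sigma+o(1).$$
Apply (19) under $P_\theta$ with $\beta=1/W$ and
$$\vartheta:=\frac1WH^{-1}\sum_{j=1}^Wk(j/W)\phi_{-j}.$$
Since $\Delta^{\rm wc}\ge\mathbb E_\theta\ell_0$, integration against $\pi$ gives
$$W\Delta^{\rm wc}\ge\tau\Big(2k(0)-\int_0^1k(u)^2du\Big)-o(1).$$
The bracket equals $2-1=1$ in case (a), and $8-4=4$ in case (b). ∎

### G. Proof of Corollary 1

We first verify the square-root lower bound of [3] in this model. By (1),
$$\sum_{t=1}^j\xi_t=q_{j+1}-q_1-\sum_{t=1}^jr_t-\sum_{t=1}^j(y_t-\xi_t).$$
If $\Delta\le\mu\le1$, then (as4) and (18) give $c\sqrt j\le2\bar q_i+Cj\sqrt\mu$. Taking $j=\lfloor c^2/(4C^2\mu)\rfloor$ shows that $\bar q_i=\Omega(1/\sqrt\mu)$.

**Known law, $m<\tau$.** Let $u$ attain $\Phi(m)$. For any $\varepsilon>0$, Theorem 1 shows that the budgets $Q_i=\lambda_i^*(u_i+\varepsilon)/\mu$ eventually allow a gap below $\mu$. Conversely, consider policies with $\Delta\le\mu$ and bounded $\mu\bar q$. By the lower bound in Theorem 1, every limit point of $(\mu\bar q_i/\lambda_i^*)_i$ is feasible in the definition of $\Phi(m)$.

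**Known law, $m>\tau$.** For any common budget $Q_i=Q$ with $Q/\sqrt W\to\infty$, Theorem 1 gives $\Delta^*\le(\tau+o(1))/W<\mu$. Suppose that the least total backlog divided by $\sqrt W$ diverged along a subsequence. Then such a budget could be chosen with $dQ$ below that least backlog, which is a contradiction.

**Unknown law.** Theorem 3(a) gives infeasibility for $m<\tau$. For $\tau<m<4\tau$, Theorem 2(a) with small $\varepsilon$ gives the upper bound, and Theorem 3(b) excludes backlog $o(\sqrt{W\log W})$ along every subsequence. For $m>4\tau$, Theorem 2(b) matches the square-root lower bound. ∎
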